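# Optimal Modality Selection from Partially Paired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal models combine many sources, but the data used to choose those sources rarely contain all of them at once. We study how well one can select $q$ of $n$ modalities when at most $r$ can be observed together. We assume only the $\epsilon$-approximate conditional independence of He et al. (2024). For $r<q\le n/2$, we prove that the minimax regret is

$$\Theta\left(\min\left\{1,\ \sqrt\epsilon+\frac{q\epsilon}{r^2\log(1/\epsilon)}\right\}\right),$$

both in classification with zero-one loss and in bounded regression with quadratic loss. The upper bound holds for every bounded loss and for arbitrary modalities and targets. Thus unimodal and pairwise criteria fail at large budgets for every $\epsilon>0$, while about $\sqrt{q\epsilon/\log(1/\epsilon)}$ jointly observed modalities suffice for small constant regret. With $N$ examples and $q$ proportional to $n$, we show that $r^2$ is replaced by $r\min\{r,\log N\}$. We also give a polynomial-time algorithm that learns the joint distribution at this rate up to logarithmic factors.

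**Keywords:** Multimodal Learning, Modality Selection, Partially Paired Data, Minimax Regret

## 1. Introduction

Multimodal learning draws on many sources, such as the sensors of a network or the channels of a recording. Recording, aligning and modeling all of them together is costly, so one often looks for a small subset that predicts well. However, the search can be as demanding as the model it is meant to simplify. The direct way to evaluate a candidate subset is to train on examples in which all its members are present.

He et al. (2024) study this problem when any two disjoint groups of modalities share at most $\epsilon$ conditional information given the target. They offer two methods. Greedy selection of $q$ modalities attains a $1-1/e$ fraction of the optimal mutual information, less $q\epsilon$, but evaluates up to $q$ modalities jointly. Importance ranking evaluates one modality at a time, but has no comparable guarantee for the selected set. When $\epsilon=0$, unimodal data determine the whole distribution, so joint observations are unnecessary in principle. We ask what remains of this when $\epsilon>0$: *How many modalities must be observed together in order to select a nearly optimal subset?*

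The main obstacle is a rare event that disturbs many modalities at once. Such an event carries little information, so the assumption permits it. Yet it shifts every marginal, and these shifts accumulate over a large subset. To discount the event, a learner must detect it from a small part of each example.

We determine how well this can be done.

1. Given the joint laws of the target and every $r$ modalities, the minimax regret has the order displayed in the abstract (Theorems 4.1–4.3). Regret is measured against the best subset, with no multiplicative loss. The same formula governs classification and regression.
2. With $N$ partially observed examples and $q=\Theta(n)$, the factor $r^2$ becomes $r\min\{r,\log N\}$, again with matching bounds (Theorem 5.1).
3. A polynomial-time algorithm fits a naive Bayes model at this rate up to logarithmic factors. Greedy selection can then be run on the fitted model (Theorem 5.2 and Corollary 5.1).

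Our main tool truncates a sum of $q$ bounded terms at height about $q/r^2$, using only functions of $r$ terms. We construct it from analytic functions with positive real part.

## 2. Preliminaries

This section fixes the notation and the observation model, and recalls two known results.

**Notation and problem setup.** Let $P$ be the law of modalities $X=(X_1,\dots,X_n)$ and a target $Y$, with values in standard Borel spaces. For a loss $\ell$, the Bayes risk of $S\subseteq[n]$ is $\mathcal R_P(S)=\inf_h\mathbb E\,\ell(Y,h(X_S))$. As in He et al. (2024), its utility is $f_P(S)=\mathcal R_P(\emptyset)-\mathcal R_P(S)$. Its *regret* is $\max_{|S'|\le q}f_P(S')-f_P(S)$.

A loss is *bounded* if it takes values in $[0,1]$. Examples are zero-one loss and quadratic loss on $[0,1]$, for which $f_P(S)=\mathrm{Var}(\mathbb E[Y\mid X_S])$. For cross-entropy loss, $f_P(S)=I(X_S;Y)$.

**Assumption 2.1** (He et al., 2024)**.** *For all disjoint $S,S'\subseteq[n]$, $I(X_S;X_{S'}\mid Y)\le\epsilon$.*

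Let $\mathcal P_\epsilon$ be the class of such laws. Throughout, $0<\epsilon\le1/2$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\mathrm{TV}$ for total variation distance and $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}\le d_H$. Our rate is

$$\rho(B)=\min\left\{1,\ \sqrt\epsilon+\frac{\epsilon B}{\log(1/\epsilon)}\right\}.$$

### 2.1 Partially Paired Data

**Definition 2.1.** *The order-$r$ marginals of $P$ are the laws of $(X_T,Y)$ for $|T|\le r$. An order-$r$ selector is a possibly randomized rule that maps these marginals to a set of at most $q$ modalities. An $(r,N)$-learner instead receives $N$ independent examples. In each it sees $Y$ and at most $r$ modalities, which it may choose adaptively.*

Ranking by $I(X_j;Y)$ has order 1. Criteria that penalize pairwise redundancy have order 2.

### 2.2 Product Tensors and Entropy

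**Theorem 2.1** (Harrow and Montanaro, 2013; Soleimanifar and Wright, 2022, Theorem 15)**.** *Let $\psi\in\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_m}$ be a unit vector, and let $\omega$ be its largest squared overlap with a product unit vector. For $T\subseteq[m]$, view $\psi$ as a matrix across $T,T^c$, and let $s_T$ be the sum of the fourth powers of its singular values. Then $2^{-m}\sum_Ts_T\le(2+\omega^2)/3$.*

The left side is the acceptance probability of the quantum product test. We also need the following form of the continuity of conditional entropy. It extends from finite to general $X$ by quantization.

**Theorem 2.2** (Alhejji and Smith, 2020)**.** *Suppose $Y$ takes $K$ values. If two laws of $(X,Y)$ are within total variation $\tau\le1$, their values of $H(Y\mid X)$ differ by at most $\tau\log(eK/\tau)$.*

## 3. Theoretical Framework

We show that low-order marginals nearly determine a law in $\mathcal P_\epsilon$. All proofs are in the appendices.

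For now, fix a value of the target and consider laws on a product of $m$ finite sets. Define $\iota(P)=\mathbb E_T\,I(X_T;X_{T^c})$, where $T$ is a uniformly random subset of $[m]$.

### 3.1 Additive Tests

**Proposition 3.1.** *For every $P$ there is a product law $Q$ with $d_H^2(P,Q)\le12\,\iota(P)$.*

This $Q$ can be far from the product of the marginals of $P$, so it still has to be located. Let $\phi(x)$ be the one-hot encoding of $x$, indexed by pairs of a coordinate and a value. We identify a product law $Q$ with the vector $\mathbb E_Q\phi$. With squares taken entrywise, put

$$\mathcal T_Q=\{z:\|z\|_\infty\le1,\ \langle z^2,Q\rangle\le1\},\qquad \|a\|_Q=\max_{z\in\mathcal T_Q}\langle z,a\rangle.$$

**Proposition 3.2.** *For product laws $Q,Q'$ there is $z\in\mathcal T_Q\cap\mathcal T_{Q'}$ with $|\langle z,Q\rangle|\le1$, $|\langle z,Q'\rangle|\le1$ and $\langle z,Q'-Q\rangle=\mathrm{TV}(Q,Q')$.*

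### 3.2 Truncated Tests

The statistic $\langle z,\phi(X)\rangle$ can be as large as $m$, so rare events can dominate its mean. Clipping it would require all $m$ coordinates. The next proposition achieves the same effect with $r$ of them.

**Proposition 3.3.** *Let $B\ge\max\{1,m/r^2\}$, and let $J_1,\dots,J_r$ be independent and uniform in $[m]$. There is $\hat p:[-1,1]^r\to\mathbb R$ such that $p(z)=\mathbb E_J\,\hat p(z_{J_1},\dots,z_{J_r})$ satisfies, for all $z\in[-1,1]^m$,*

$$|p(z)|\le CB,\qquad |p(z)-Z|\le CM^2/B,\qquad |\hat p|\le Cm\,e^{m/(8rB)},$$

*where $Z=\sum_jz_j$ and $M=|Z|+\sum_jz_j^2$.*

For a vector $z$ indexed like $\phi$, write $p_z(x)=p(z_{1,x_1},\dots,z_{m,x_m})$.

**Proposition 3.4.** *Let $B$ and $p$ be as above, and let $\eta=\iota(P)+\iota(P')$. There is $z$ with entries in $[-1,1]$ such that*

$$\mathrm{TV}(P,P')\le\mathbb E_{P'}p_z-\mathbb E_Pp_z+C\left(\sqrt\eta+\frac{\eta B}{\log(eB)}+\frac1B\right).$$

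*For any integer $N\ge mB$, the entries can be taken to be multiples of $1/N$.*

The two expectations depend only on marginals of $r$ coordinates. Averaging over the target gives the result we need.

**Theorem 3.1.** *If $P,P'\in\mathcal P_\epsilon$ have the same order-$r$ marginals, then for every $|S|\le q$ their laws of $(X_S,Y)$ are within total variation $C\rho(q/r^2)$.*

## 4. Modality Selection via Low-Order Marginals

Consider the selector that picks any law in $\mathcal P_\epsilon$ with the observed marginals and returns an optimal subset for that law.

**Theorem 4.1.** *Under Assumption 2.1, this order-$r$ selector has regret at most $C\rho$ for every bounded loss, where $\rho=\rho(q/r^2)$. For cross-entropy loss with $K$ classes, its regret is at most $C\rho\log(eK/\rho)$.*

The bound does not depend on $n$ or on the dimensions of the modalities. We now show that it cannot be improved.

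### 4.1 Classification

**Theorem 4.2.** *Let $1\le r<q\le n/2$ and $\rho=\rho(q/r^2)$. Every order-$r$ selector has expected zero-one regret at least $c\rho$ on some $P\in\mathcal P_\epsilon$ with binary modalities and a uniform binary target. If $q/r^2\ge C\epsilon^{-1/2}\log(1/\epsilon)$, the same holds for cross-entropy loss with the bound $c\rho\log(e/\rho)$.*

For example, when $\epsilon$ is small and $\epsilon^{-2/3}\le q/r^2\le\epsilon^{-3/4}$, the minimax loss of mutual information for binary targets is $\Theta(q\epsilon/r^2)$. At $r=1$ this is the size of the additive term of He et al. (2024).

### 4.2 Regression

The regression guarantee of He et al. (2024) assumes a linear Gaussian model and selects rotated features, each of which may involve every modality. Theorem 4.1 selects the original modalities and assumes no such model. It is tight here too.

**Theorem 4.3.** *Let $1\le r<q\le n/2$. Every order-$r$ selector has expected quadratic regret at least $c\rho(q/r^2)$ on some $P\in\mathcal P_\epsilon$ with binary modalities and $Y\in[0,1]$.*

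**Remark.** For a target regret $\delta$ with $C\sqrt\epsilon\le\delta\le c$, the smallest sufficient order is

$$r=\Theta\left(1+\sqrt{\frac{q\epsilon}{\delta\log(1/\epsilon)}}\right).$$

In particular, fix any $\epsilon>0$ and any $r$. Once $q$ is large, every order-$r$ criterion has worst-case regret at least an absolute constant, even with unlimited data and computation.

## 5. Modality Selection via Partially Paired Samples

In this section, each modality and the target take at most $A\ge2$ values. We assume $r\le n$ and $N\ge(nA/\epsilon)^{C_0}$ for a large absolute constant $C_0$. Put

$$\kappa=r\min\{r,\log N\}.$$

### 5.1 Sample Size

**Theorem 5.1.** *For every bounded loss, some $(r,N)$-learner has expected regret at most $C\rho(n/\kappa)$ on $\mathcal P_\epsilon$. Conversely, if $r<q\le n/2$, every $(r,N)$-learner has expected zero-one regret at least $c\rho(q/\kappa)$ on some $P\in\mathcal P_\epsilon$ with binary modalities and target.*

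The bounds match when $q=\Theta(n)$. The learner estimates all of $P$ in total variation. It therefore also provides a predictor on the selected modalities with the same excess risk, although it never sees them together.

### 5.2 An Efficient Algorithm

The procedures above search over distributions. To avoid this search, we downweight atypical examples by convex optimization. Given a product law $R$ on the first $m$ modalities, let $U=\phi(X_{[m]})-R$ and

$$\mathcal K_R=\Big\{\Sigma\succeq0:\ \Sigma_{ii}\le1,\ \sum_iR_i\Sigma_{ii}\le1\Big\},\qquad G_\Sigma=\frac{U^\top\Sigma U}{B^2}+\frac{\langle\operatorname{diag}\Sigma,U\rangle}{B}.$$

The weight $e^{-G_\Sigma}$ cannot be computed from a partial example. We show that the weighted moments can nevertheless be estimated.

> **Algorithm 1:** Fitting a Product Law to One Class
>
> **Input:** Partial examples of the class, and a parameter $B\ge1$.
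>
> 1. If $B\ge n$, return the product of the empirical marginals.
> 2. For $m=1,\dots,n$, extend $R$ by a uniform marginal for modality $m$, and repeat the following $\lceil\log_2(6B)\rceil$ times:
>    - Approximately minimize $\mathbb E\,e^{-G_\Sigma}$ over $\Sigma\in\mathcal K_R$.
>    - Estimate $a=\mathbb E[e^{-G_\Sigma}U]$.
>    - Replace $R$ by a product law nearest to $R+a$ in $\|\cdot\|_R$.
> 3. Return $R$.

Running time counts real arithmetic operations and random draws.

**Theorem 5.2.** *Under Assumption 2.1, an $(r,N)$-learner running in time $\mathrm{poly}(N)$ can output a naive Bayes model $\hat P$ with $\mathbb E\,\mathrm{TV}(P,\hat P)\le C\tilde\rho$, where*

$$\tilde\rho=\min\left\{1,\ \sqrt\epsilon+\frac{n\epsilon\log^2(nA/\epsilon)}{\kappa}\right\}.$$

**Corollary 5.1.** *With $K$ classes, greedy selection on $\hat P$ runs in polynomial time and returns $\hat S$ with $|\hat S|\le q$ and*

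$$\mathbb E\,I(X_{\hat S};Y)\ge(1-1/e)\max_{|S|\le q}I(X_S;Y)-C\tilde\rho\log(eK/\tilde\rho).$$

**Remark.** Suppose $q=\Theta(n)$, take $\delta$ as in Section 4, and let $D=n\epsilon/(\delta\log(1/\epsilon))$. For $r\le c\sqrt D$, no amount of data guarantees regret $\delta$. For $r\ge C\sqrt D$, the number of examples needed is $\exp(\Theta(D/r))$, up to polynomial factors.

## 6. Related Work

**Modality Selection.** Krause and Guestrin (2005) proved that mutual information is submodular under exact conditional independence, so the bound of Nemhauser et al. (1978) applies. Cheng et al. (2022) and He et al. (2024) introduced Assumption 2.1 and the greedy guarantee with additive loss $q\epsilon$. Chandy et al. (2026) derive selection guarantees from conformal Shapley intervals. Brown et al. (2012) explain many feature selection criteria as low-order approximations of mutual information. We know of no earlier minimax analysis in terms of the order.

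**Partially Observed Data.** Saporta et al. (2024) and Zhang et al. (2026) study multimodal interactions that pairs miss, with parity as the standard example. Parity accounts only for our $\sqrt\epsilon$ term. Learning from few attributes per example goes back to Ben-David and Dichterman (1998), and Bullins et al. (2016) prove limits on its precision for linear prediction.

**Robust Estimation.** Algorithm 1 uses the principle of Diakonikolas et al. (2016) that a bounded weighted second moment certifies a weighted mean. Their algorithms see complete examples. Hu and Reingold (2021) allow missing entries, but require each coordinate to be observed more often than corruption occurs. Our observation rate $r/n$ can be far below $\epsilon$.

**Polynomial Approximation.** Square-root thresholds appear in approximate inclusion–exclusion (Linial and Nisan, 1990) and approximate degree (Nisan and Szegedy, 1994). Bogdanov et al. (2019) prove that symmetric laws which agree on $d$ bits nearly agree on $r$ bits, with error exponentially small in $d^2/r$. The last part of Proposition A.3 is a version of their result for Bernoulli mixtures. Moment matching is a standard method for lower bounds (Wu and Yang, 2016), and here we must also control the entropy of the priors. The Möbius maps behind Proposition 3.3 were suggested by the complex phases in the quantum mean estimator of Kothari and O'Donnell (2023).

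## 7. Conclusion

We determined how many modalities must be observed together under approximate conditional independence. In classification and regression alike, the budget-dependent part of the regret falls with the square of that number. With finite data, the second factor of $r$ is capped by $\log N$.

Three questions remain open. Our finite-sample bounds do not match for $q\ll n$. Our cross-entropy bounds do not match when the $\sqrt\epsilon$ term dominates. Finally, our efficient selector retains logarithmic factors and the greedy factor $1-1/e$.

## Appendix A. Preliminary

**Proposition A.1.** *Let $\psi_1,\dots,\psi_m$ be analytic on $|w|<1$, with $\psi_j(0)=1$ and $\operatorname{Re}\psi_j>0$. Let $\bar\psi$ be their average, let $0<\lambda\le r/12$, and write $e^{-\lambda\bar\psi(w)}=\sum_kc_kw^k$. For independent uniform indices $J_1,\dots,J_r$ and $k\le r$, there is a function $\hat c_k$ of $\psi_{J_1},\dots,\psi_{J_r}$ with $\mathbb E\hat c_k=c_k$ and $|\hat c_k|\le2e^{12k\lambda/r}$. It is computable in polynomial time from their Taylor coefficients.*

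**Proof** Let $\hat c_k$ be the $k$th Taylor coefficient of

$$F(w)=\frac1{r!}\int_\lambda^\infty e^{-v}\prod_{l=1}^r\big(v-\lambda\psi_{J_l}(w)\big)\,dv.$$

It can be computed by expanding the product in $v$ and $w$. By independence and the binomial theorem,

$$\mathbb EF=\frac1{r!}\int_\lambda^\infty e^{-v}(v-\lambda\bar\psi)^r\,dv=e^{-\lambda}\sum_{l=0}^r\frac{(\lambda-\lambda\bar\psi)^l}{l!}.$$

Since $\bar\psi(0)=1$, this agrees with $e^{-\lambda\bar\psi}$ through order $r$.

Put $b=r/(6\lambda)\ge2$. By the Schwarz lemma, $\psi_j$ maps $|w|\le1-1/b$ into the disc with diameter $[1/(2b-1),\,2b-1]$, so $|\psi_j-b|\le b$ there. Hence

$$|v-\lambda\psi_j|\le|v-\lambda b|+\lambda b\le\max\{v,r/3\},$$

and $|F|\le1+(r/3)^r/r!\le2$. Cauchy's estimate gives $|\hat c_k|\le2(1-1/b)^{-k}\le2e^{2k/b}$. ■

**Proposition A.2.** *Let $B\ge1$, $L=\log(eB)$ and $\iota(P)\le\eta\le B^{-1/2}$. Let $Q$ be a product law with $d_H^2(P,Q)\le12\eta$. Suppose $g_j=g_j(X_j)\in[-2,2]$, $\mathbb E_Qg_j=0$ and $\sum_j\mathbb E_Qg_j^2\le1$. For an absolute constant $C_1$, the event $E=\{|\sum_jg_j|>C_1L\}$ has probability at most $C(\eta/L+B^{-2})$ under both $P$ and $Q$.*

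**Proof** Let $E_T=\{|\sum_{j\in T}g_j|\ge C_1L/64\}$. For a large $C_1\ge128$, Bernstein's inequality gives $Q(E_T)\le B^{-2}$ for every $T$. This bounds $Q(E)$. It also gives

$$P(E_T)\le2Q(E_T)+2d_H^2(P,Q)\le C(B^{-2}+\eta).$$

Apply the variational formula for relative entropy to $(L/2)\mathbb 1_{E_T\cap E_{T^c}}$. Since $\eta\le B^{-1/2}$,

$$\frac L2P(E_T\cap E_{T^c})\le I(X_T;X_{T^c})+e^{L/2}P(E_T)P(E_{T^c})\le I(X_T;X_{T^c})+C(\eta+B^{-2}).\tag{1}$$

Now fix a point of $E$ and let $s=|\sum_jg_j|\ge128$. For random $T$, the two partial sums have absolute values $|s\pm W|/2$. Here $W$ is a sum of the $g_j$ with independent uniform signs, and has variance $\sigma^2=\sum_jg_j^2$.

The event $\big||W|-s\big|\le s/32$ has probability at most $1/2$. If $\sigma\le s/4$, this follows from Chebyshev's inequality. Otherwise, the Berry–Esseen error is at most $2/\sigma\le8/s$, so each of the two intervals has probability at most $0.1+16/s<1/4$.

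Thus every point of $E$ lies in $E_T\cap E_{T^c}$ for at least half of the sets $T$. Averaging (1) over $T$ completes the proof. ■

**Proposition A.3.** *Let $d\ge1$ be an integer, $0<a\le1/20$ and $\theta=a/d^2$. There are finitely supported laws $\mu,\mu'$ on $[0,1]$ with the following properties.*

1. *$\mu(\{0\})\ge1-7a$ and $\mu'(\{\theta\})\ge1-7a$.*
2. *Both have entropy at most $Ca\log(1/a)$.*
3. *The two mixtures of $\mathrm{Bernoulli}(x)^{\otimes r}$ over $x\sim\mu$ and $x\sim\mu'$ are equal if $r\le d$. For every $r$, they are within total variation $4re^{-d^2/(2r)}$.*

**Proof** Let $x_k=\sin^2(k\pi/2d)\ge k^2/d^2$ for $0\le k\le d$, and let $l_k$ be the value at $\theta$ of the $k$th Lagrange basis polynomial for these nodes. Then $l_0=\prod_{k\ge1}(1-\theta/x_k)\in(0,1]$. The barycentric weights of these Chebyshev nodes are proportional to $(-1)^k$, halved at the endpoints (Berrut and Trefethen, 2004). Hence, for $k\ge1$,

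$$|l_k|\le\frac{2\theta\,l_0}{x_k-\theta}\le\frac{4a}{k^2}.$$

The measures $\sum_kl_k^+\delta_{x_k}$ and $\delta_\theta+\sum_kl_k^-\delta_{x_k}$ agree on polynomials of degree at most $d$. Their common mass is at least 1. Normalize them to obtain $\mu$ and $\mu'$. Claims 1 and 2 follow by summing $4a/k^2$ and $(4a/k^2)\log(k^2/4a)$. The main atom contributes at most $7a$ to each entropy.

Let $f(x)$ be the probability of a fixed event under $\mathrm{Bernoulli}(x)^{\otimes r}$. This polynomial has degree at most $r$, which settles the case $r\le d$. For complex $x$, it satisfies $|f(x)|\le(|x|+|1-x|)^r$. Write $f(\sin^2(t/2))=\sum_{k=0}^rb_k\cos kt$. The left side is bounded by $\cosh^r(\operatorname{Im}t)\le e^{r(\operatorname{Im}t)^2/2}$. Shifting the Fourier integral to $|\operatorname{Im}t|=k/r$ gives $|b_k|\le2e^{-k^2/(2r)}$. Terms with $k\le d$ have equal means under $\mu$ and $\mu'$, and the remaining terms give claim 3. ■

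## Appendix B. Proofs for Main Text

**Proof of Proposition 3.1** Apply Theorem 2.1 to $\psi=\sqrt P$. Write $I_T=I(X_T;X_{T^c})$. By Jensen's inequality, $\langle\sqrt P,\sqrt{P_T\otimes P_{T^c}}\rangle\ge e^{-I_T/2}$. This bounds the top singular value from below, so $s_T\ge1-2I_T$. Therefore $\omega^2\ge1-6\iota(P)$.

Taking entrywise absolute values of an optimal product vector gives a product law $Q$ with $\langle\sqrt P,\sqrt Q\rangle\ge\sqrt\omega\ge\omega^2$. Finally, $d_H^2(P,Q)=2-2\langle\sqrt P,\sqrt Q\rangle$. ■

**Proof of Proposition 3.2** Choose $E$ with $Q'(E)-Q(E)=\mathrm{TV}(Q,Q')$. Let $Q_t$ be the product law with marginals $(1-t)Q+tQ'$, and let $F(t)=Q_t(E)$. Let $g_t(j,a)+F(t)$ be the probability of $E$ when coordinate $j$ is set to $a$ and the others follow $Q_t$. Then

$$\|g_t\|_\infty\le1,\qquad\langle g_t,Q_t\rangle=0,\qquad\langle g_t,Q'-Q\rangle=F'(t).$$

Bessel's inequality gives $\langle g_t^2,Q_t\rangle\le\mathrm{Var}_{Q_t}(\mathbb 1_E)\le1/4$.

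Put $z=\int_0^1g_t\,dt$. Since $Q_t\ge(1-t)Q$ as vectors, Minkowski's inequality gives $\langle z^2,Q\rangle^{1/2}\le\int_0^1dt/(2\sqrt{1-t})=1$. The same holds for $Q'$. Integration by parts gives

$$\langle z,Q\rangle=-\int_0^1tF'=\int_0^1F-F(1),\qquad\langle z,Q'\rangle=\int_0^1(1-t)F'=\int_0^1F-F(0).$$

The remaining claims follow. ■

**Proof of Proposition 3.3** Let $d=\lfloor\frac13\sqrt{m/B}\rfloor$, so $3d\le r$. If $d$ is below an absolute constant $d_0$, then $m\le CB$ and we take $\hat p=mz_{J_1}$. Otherwise, $B$ and $m/d^2$ are within constant factors of each other.

*A family of maps.* For real $u$, let $\Gamma_u(s)=(s+iu)/(1+isu)$. This map preserves the half-plane $\operatorname{Re}s>0$ and fixes 1. Since $|1+isu|\ge\operatorname{Re}s/|s|$,

$$\big|\Gamma_u(s)-s-iu(1-s^2)\big|=\left|\frac{(1-s^2)su^2}{1+isu}\right|\le\frac{u^2|1-s^2||s|^2}{\operatorname{Re}s}.\tag{2}$$

Let $\Theta\in[-\pi,\pi]$ have density proportional to the Jackson kernel $(\sin(d\theta/2)/\sin(\theta/2))^6$. This kernel is an even trigonometric polynomial of degree less than $3d$. It is at most $C\min\{d^6,\theta^{-6}\}$ and has integral at least $cd^5$, so $\mathbb E\Theta^4\le C/d^4$. Put $\xi=1-(1-1/d)e^{i\Theta}$. Then

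$$\operatorname{Re}\xi\ge1/d,\qquad|1-\xi^2|\le3,\qquad\mathbb E|\xi|^4\le C/d^4.$$

Moreover, $\gamma_k=\mathbb E(1-\xi)^k$ has modulus at most 1 and vanishes for $k>3d$.

*Calibration.* Let $\lambda=bd$ for a small absolute constant $b\le1/32$. The number $\alpha=\mathbb E[e^{-\lambda\xi}(1-\xi^2)]$ is real by symmetry. For $b$ small and $d_0$ large,

$$|\alpha-1|\le\lambda\mathbb E|\xi|+\mathbb E|\xi|^2\le1/2.$$

Define the continuous function $g(u)=\operatorname{Im}\mathbb E[e^{-\lambda\xi}(\Gamma_u(\xi)-\xi)]$. By (2), $|g(u)-\alpha u|\le C_2u^2/d$ for an absolute constant $C_2$. Put $\beta=d/(16C_2)$. Then $g(u)/u\ge1/4$ for $0<|u|\le4\beta$.

By the intermediate value theorem, we can choose $u_j$, depending only on $z_j$, with $g(u_j)=\beta z_j$ and $|u_j|\le4\beta|z_j|$. It follows that $|\alpha u_j-\beta z_j|\le\beta z_j^2$. Hence

$$\Big|\sum_ju_j\Big|\le2\beta M,\qquad\sum_ju_j^2\le16\beta^2M.\tag{3}$$

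*The test.* Let $\bar\Gamma=\frac1m\sum_j\Gamma_{u_j}$ and

$$p(z)=-\frac m{\lambda\beta}\operatorname{Im}\mathbb E\,e^{-\lambda\bar\Gamma(\xi)}.$$

Since $\operatorname{Re}\bar\Gamma>0$, we have $|p|\le m/(\lambda\beta)\le CB$. By (2) and (3),

$$|\bar\Gamma(\xi)-\xi|\le\frac{CdM}{m}\,(1+d^2|\xi|^2).$$

Taylor's formula in the right half-plane gives

$$\big|e^{-\lambda\xi}-e^{-\lambda\bar\Gamma(\xi)}-\lambda e^{-\lambda\xi}(\bar\Gamma(\xi)-\xi)\big|\le\tfrac12\lambda^2|\bar\Gamma(\xi)-\xi|^2.$$

Take expectations and imaginary parts. The term $\mathbb Ee^{-\lambda\xi}$ is real, and the linear term gives $\frac\lambda m\sum_jg(u_j)=\lambda\beta Z/m$. Therefore $|p-Z|\le Cd^2M^2/m\le CM^2/B$.

*The estimator.* Apply Proposition A.1 to $\psi_j(w)=\Gamma_{u_j}(1-w)$. Then $p=-\frac m{\lambda\beta}\operatorname{Im}\sum_{k\le3d}\gamma_kc_k$. Replacing each $c_k$ by $\hat c_k$ defines $\hat p$, and $|\hat p|\le Cm\,e^{36bd^2/r}\le Cm\,e^{m/(8rB)}$. ■

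**Proof of Proposition 3.4** Put $L=\log(eB)$. If $\eta>B^{-1/2}$, then $\eta B/L\ge c$ and $z=0$ works. Otherwise, take $Q,Q'$ from Proposition 3.1 and $z$ from Proposition 3.2. Round its entries toward zero to multiples of $1/N$. Then $z\in\mathcal T_Q\cap\mathcal T_{Q'}$, both means have absolute value at most 2, and

$$\mathrm{TV}(P,P')\le\langle z,Q'-Q\rangle+C\sqrt\eta+2/B.$$

By symmetry, it suffices to bound $|\mathbb E_Pp_z-\langle z,Q\rangle|$.

Evaluate $Z$ and $M$ at $(z_{j,X_j})_j$. Independence gives $\mathbb E_QM^2\le C$. Proposition 3.3 gives $|\mathbb E_Qp_z-\langle z,Q\rangle|\le C/B$ and $|p_z|\le C\min\{B,M\}$.

Apply Proposition A.2 to the centered versions of $z_{j,X_j}$ and of $z_{j,X_j}^2$. Under either $P$ or $Q$, the event $M>2C_1L+3$ contributes at most $C(\eta B/L+1/B)$ to the mean of $|p_z|$.

Let $g$ equal $p_z$ off this event and zero on it. Using $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$,

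$$|\mathbb E_Pg-\mathbb E_Qg|\le\|g\|_\infty d_H^2(P,Q)+2(\mathbb E_Qg^2)^{1/2}d_H(P,Q)\le C(L\eta+\sqrt\eta).$$

Since $L\le CB/L$, the claim follows. ■

**Proof of Theorem 3.1** Let $P_y,P'_y$ be the conditional laws of $X_S$, and let $\eta_y=\iota(P_y)+\iota(P'_y)$. Assumption 2.1 gives $\mathbb E\eta_Y\le2\epsilon$. For almost every $y$, the two laws agree on every $r$ coordinates.

Quantizing each modality separately preserves this agreement and cannot increase $\iota$. Total variation is the supremum over such finite quantizations. Hence Proposition 3.4 bounds $\mathrm{TV}(P_y,P'_y)$, and its two expectations cancel. Take $B=\max\{\epsilon^{-1/2},q/r^2\}$, so that $\log(eB)\ge\frac12\log(1/\epsilon)$. Average over $y$ using Jensen's inequality. ■

**Proof of Theorem 4.1** For a bounded loss, changing the law of $(X_S,Y)$ by $\tau$ in total variation changes $\mathcal R(S)$ by at most $\tau$. If this holds for all $|S|\le q$, a subset optimal for one law has regret at most $2\tau$ for the other. Apply Theorem 3.1. For cross-entropy loss, use Theorem 2.2 in the first step. ■

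**Proof of Theorems 4.2 and 4.3, and of the lower bound in Theorem 5.1** Fix disjoint groups $S_1,S_2$ of $q$ modalities, and make all other modalities constant. Each construction below gives two laws that differ by exchanging the groups. Suppose every feasible set has regret at least $g$ under one of the two laws, and the observations are within total variation $1/2$. Then every rule has expected regret at least $g/4$ under one of them.

*The term $\sqrt\epsilon$.* Let the $2q$ modalities be uniform signs, with parities $\chi_1,\chi_2$ on the two groups. In law $i$, let $Y\in\{0,1\}$ with $\mathbb E[Y\mid X]=(1+\sqrt\epsilon\chi_i)/2$. Each conditional law of $X$ has $\chi^2$-divergence $\epsilon$ from the uniform law. This bounds its relative entropy from a product law, so Assumption 2.1 holds.

Since $r<q$, the two laws have equal order-$r$ marginals, and so give the same observations to any $(r,N)$-learner. The set $S_i$ has zero-one utility $\sqrt\epsilon/2$, and every other feasible set has utility zero. Thus $g=\sqrt\epsilon/2$.

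For regression, use this target with probability $1/2$. Otherwise let $Y=b(X)$, where $b$ is a fixed injection into $(0,1)$ that is uniformly within $\delta$ of $\frac12+\frac18(\chi_1+\chi_2)$. In the second case $Y$ determines $X$, so Assumption 2.1 still holds. The order-$r$ marginals also remain equal. Up to $O(\delta)$, the set $S_i$ has utility $(1/16+\sqrt\epsilon/4)^2$, and every other feasible set has utility at most $1/256$. For small $\delta$ we obtain $g\ge\sqrt\epsilon/32$.

*The budget-dependent term.* For selectors, let $d=r$. For learners, let $d=\min\{r,\lceil3\sqrt{r\log N}\rceil\}$, so that $d^2\le16\kappa$. Put $B=q/d^2$. We may assume that $B$ exceeds a large constant $B_0$, since otherwise the first term suffices. For a small constant $\tau_0$, apply Proposition A.3 with

$$a=\min\{c\epsilon/\log(1/\epsilon),\ \tau_0/B\},\qquad\text{and put}\qquad\tau=q\theta=aB.$$

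Let $Y$ be uniform on $\{0,1\}$. Given $Y=0$, the $2q$ modalities are independent $\mathrm{Bernoulli}(1/2q)$. Given $Y=1$, draw independent rates from $\mu$ and $\mu'$. Given these rates, the modalities are independent Bernoulli variables, with the first rate in the *good* group and the second in the *bad* group. The conditional information between disjoint sets is at most the entropy of the two rates, which is at most $Ca\log(1/a)\le\epsilon$.

By exchangeability, any adaptive inspection of $r$ modalities can be simulated from $Y$ and the first $r$ members of each group. Exchanging the groups therefore changes nothing observable if $d=r$. If $d<r$, it changes the learner's observations by at most $8Nr\,e^{-d^2/(2r)}\le1/2$ in total variation.

To compute the regret, first fix the rates at $0$ and $\theta$. The Bayes risk is $\frac12\sum_x\Phi(P_0(x),P_1(x))$, where $P_0,P_1$ are the conditional laws of $X_S$. For zero-one, quadratic and cross-entropy loss, respectively,

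$$\Phi(u,v)=\min\{u,v\},\qquad\frac{uv}{u+v},\qquad u\log\frac{u+v}u+v\log\frac{u+v}v.$$

Each function is nonnegative, nondecreasing and homogeneous of degree 1. Each has $\partial_v\Phi\le\log2$ for $v>u$. The good group has risk $\frac12\Phi(u_0,1)$, where $u_0=(1-1/2q)^q\in[1/2,e^{-1/2}]$.

Consider a $q$-subset of $S_1\cup S_2$ with $k\ge q/2$ bad members, and let $t=k\theta\in[\tau/2,\tau]$. The all-zero pattern has mass $u_0$ under $P_0$ and at least $1-t$ under $P_1$. The $k$ patterns whose only 1 is in a bad member are equally likely under each law. Their total masses are at least $1/8$ and $t(1-t)$. Hence twice the regret is at least

$$\Phi\big(1/8,\ t(1-t)\big)-t\log2.$$

For small $\tau_0$, this is at least $c\tau$ for the two bounded losses and at least $c\tau\log(1/\tau)$ for cross-entropy.

Restoring the random rates changes each risk by at most $Ca$, or by $Ca\log(1/a)$ for cross-entropy. Since $a\le\tau/B_0$, the bounds survive for large $B_0$.

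Finally, take any feasible set, drop its constant modalities, and enlarge it to a $q$-subset of $S_1\cup S_2$. This does not increase its regret. The enlarged set has at least $q/2$ bad members under one of the two laws. Since $\tau\ge c\min\{1,\epsilon B/\log(1/\epsilon)\}$, the stronger of the two constructions gives each stated bound. ■

**Proof of the upper bound in Theorem 5.1** Observe $r$ independent uniform indices in each example. Apply Proposition 3.3 with $m=n$ and $B=\max\{\epsilon^{-1/2},n/\kappa\}$. Then $|\hat p|\le CnN^{1/8}$.

Consider all statistics $p_{z(Y)}(X)$, where each class $y$ has its own vector $z(y)$ with entries in $[-1,1]\cap N^{-1}\mathbb Z$. Include also the statistics $AB\,\mathbb 1\{Y=y\}$. There are at most $(2N+1)^{nA^2}+A$ statistics, and each has an unbiased estimate from a partial example. Let $\delta$ be the largest error of their empirical means. For large $C_0$, Hoeffding's inequality and a union bound give $\mathbb E\delta\le\sqrt\epsilon$.

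Choose $\hat P$ in the compact set $\mathcal P_\epsilon$ to minimize the largest discrepancy from these empirical means. Every statistic then has means within $2\delta$ under $P$ and $\hat P$. In particular, their class probabilities satisfy $B\|\pi-\hat\pi\|_1\le2\delta$.

Apply Proposition 3.4 within each class, and sum with weights $\min\{\pi_y,\hat\pi_y\}$. The weighted sum of the $\eta_y$ is at most $2\epsilon$. The weighted sum of the differences of expectations is at most $2\delta+CB\|\pi-\hat\pi\|_1$. Therefore $\mathrm{TV}(P,\hat P)\le C\delta+C\rho(n/\kappa)$. Return an optimal subset for $\hat P$. ■

**Proof of Theorem 5.2** Let $L=C_3\log(nA/\epsilon)$ and $B=\max\{\epsilon^{-1/2},C_4nL^2/\kappa\}$, with large absolute constants $C_3,C_4$. Estimate the class probabilities empirically, and run Algorithm 1 for each class. Classes of probability below $\epsilon/A$ contribute at most $\epsilon$ to the error.

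Fix any other class. Write $P$ for its conditional law, and put $\eta=\iota(P)$ and $\beta=\sqrt\eta+\eta B+1/B$. We show that the output is within $C\beta$ of $P$, except with probability $\epsilon$. Averaging over classes then proves the theorem.

*Decomposition.* Take $Q$ from Proposition 3.1. At stage $m$, restrict $P$ and $Q$ to the first $m$ modalities, which cannot increase $d_H$. Write $P=P_1+P_2$ with $P_1(x)=\min\{P(x),2Q(x)\}$. Pointwise, both $P_2$ and $(P_1-Q)^2/Q$ are at most $C(\sqrt P-\sqrt Q)^2$. Writing $\nu(f)$ for an integral, we obtain

$$P_2(1)\le C\eta,\qquad|P_1(f)-Q(f)|\le C\sqrt{\eta\,Q(f^2)}.\tag{4}$$

For $v\in\mathcal T_Q$, apply (4) to $f=\langle v,\phi-Q\rangle$, which is bounded by $2n$. This gives $\|\mathbb E_P\phi-Q\|_Q\le C(\sqrt\eta+\eta n)$. The empirical marginals are within $\epsilon$ of $\mathbb E_P\phi$ in $\ell_1$, except with probability $\epsilon$. With Proposition 3.2, this settles the case $B\ge n$. Assume from now on that $B<n$.

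*Comparison of norms.* Suppose $\Delta=\|Q-R\|_Q\le3$. If $v\in\mathcal T_Q$, then $v^2\in\mathcal T_Q$, so $\langle v^2,R\rangle\le4$. If $v\in\mathcal T_R$ and $s^2=\langle v^2,Q\rangle>1$, then $v^2/s\in\mathcal T_Q$, so $s^2-1\le3s$. Thus

$$\tfrac12\mathcal T_Q\subseteq\mathcal T_R\subseteq4\mathcal T_Q.\tag{5}$$

For $\Sigma\in\mathcal K_R$, every vector $(\pm\sqrt{\Sigma_{ii}})_i$ belongs to $\mathcal T_R$. By (5), $\sum_i\sqrt{\Sigma_{ii}}\,|Q_i-R_i|\le4\Delta$ and $\sum_i\Sigma_{ii}Q_i\le16$.

Under $Q$, each of $\Sigma^{1/2}U$ and $\langle\operatorname{diag}\Sigma,U\rangle$ therefore has mean of norm at most $4\Delta$. Its centered part is a sum of independent terms of norm at most 2, with total variance at most 16. Its fourth moment is thus at most $C$. Consequently,

$$|Q(G_\Sigma)|\le C(\Delta/B+B^{-2}),\qquad Q(G_\Sigma^2)\le CB^{-2}.\tag{6}$$

Taking $\Sigma=vv^\top$ also gives $Q(\langle v,U\rangle^2)\le C$ for $v\in\mathcal T_R$.

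*One update.* Let $W=e^{-G_\Sigma}$. Since $G_\Sigma\ge-1/B$, we have $W\le e$ and $|W-1|\le e|G_\Sigma|$. We stop the minimization at a point where

$$P(WG_{\Sigma'})\le P(WG_\Sigma)+B^{-2}\quad\text{for all }\Sigma'\in\mathcal K_R.\tag{7}$$

Put $\gamma=\Delta/B+B^{-2}+\eta$. Since $te^{-t}\le\min\{t,1\}$, (4) and (6) give $P(WG_\Sigma)\le C\gamma$. They also give

$$|P_1(WG_{\Sigma'})|\le|Q(G_{\Sigma'})|+e\,Q(|G_\Sigma G_{\Sigma'}|)+C\sqrt\eta/B\le C\gamma.$$

By (7), $P_2(WG_{\Sigma'})\le C\gamma$. Take $\Sigma'=vv^\top$ with $v\in\mathcal T_R$. Since $G_{\Sigma'}\ge\langle v,U\rangle^2/B^2-1/B$, we get $P_2(W\langle v,U\rangle^2)\le CB^2\gamma$. By Cauchy–Schwarz,

$$|P_2(W\langle v,U\rangle)|\le C\sqrt{\eta B^2\gamma}\le\Delta/8+C\beta.$$

By (4) and (6), $|P_1(W\langle v,U\rangle)-\langle v,Q-R\rangle|\le C\beta$. Hence $\|R+a-Q\|_R\le\Delta/8+C\beta$.

Estimate $a$ and compute the nearest product law $R'$, each to accuracy $1/B$. By (5), for an absolute constant $C_5$,

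$$\|Q-R'\|_Q\le\Delta/2+C_5\beta.$$

If $C_5\beta>1/4$, the desired error bound is trivial. Otherwise, the repetitions keep $\Delta\le3$ and end with $\Delta\le1/(2B)+2C_5\beta\le1$. Adding a modality increases $\Delta$ by at most 2, so the argument continues through $m=n$. Propositions 3.1 and 3.2 then give $\mathrm{TV}(P,R)\le C\beta$.

*Optimization.* The objective lies in $[0,e]$. Since $|G_\Sigma|\le6n^2$, its second derivative along any segment in $\mathcal K_R$, parametrized by $[0,1]$, is at most $Cn^4$. We use conditional gradient steps, each of which solves a semidefinite program over $\mathcal K_R$.

If $P(WG_{\Sigma'})-P(WG_\Sigma)\ge B^{-2}/4$, a step of size $cB^{-2}n^{-4}$ toward $\Sigma'$ lowers the objective by $cB^{-4}n^{-4}$. So (7) is reached within $Cn^8$ steps, and we impose this limit in all runs. Finding $R'$ is also a convex program.

In total, the algorithm needs $\mathrm{poly}(nA/\epsilon)$ values $P(W\phi_i\phi_k)$, each to accuracy $1/\mathrm{poly}(nA/\epsilon)$. These values determine all the weighted moments used. Since $B<n$, the polynomials do not depend on $C_3$ or $C_4$.

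*Estimating the weighted moments.* Draw $z\sim\mathcal N(0,2\Sigma)$ and put $\zeta=(\operatorname{diag}\Sigma+iz)/B$, with zero entries for modalities beyond $m$. Then

$$W=\mathbb E_z\Big[e^{\langle\zeta,R\rangle}\exp\Big(-\sum_{j=1}^n\zeta_{j,X_j}\Big)\Big].$$

The first factor has modulus at most $e$, and the second at most 1. Except with probability $2nAe^{-L}$, every entry has $z_k^2\le4L\Sigma_{kk}$. In that case every $\zeta_k$ lies in the disc with diameter $[0,5L/B]$. On the exceptional event, use the estimate zero.

Let $\lambda=L\sqrt{5n/B}\ge2L$ and $t=1-L/\lambda$. For large $C_4$, we have $\lambda\le(r-2)/12$ and $36\lambda^2/(r-2)\le\frac18\log N$.

As $b$ ranges over the closed unit disc, the functions $\psi(w)=(1-bw)/(1+bw)$ satisfy the hypotheses of Proposition A.1. Their values at $t$ fill the disc with diameter $[\frac{1-t}{1+t},\frac{1+t}{1-t}]$, whose length is at least $\lambda/L$. We can therefore choose $\psi_j$, depending only on $\zeta_{j,X_j}$, with

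$$\frac\lambda n\Big(\psi_j(t)-\frac{1-t}{1+t}\Big)=\zeta_{j,X_j}.$$

Then $\exp(-\sum_j\zeta_{j,X_j})=e^{L/(1+t)}\sum_kc_kt^k$, where $|c_k|\le1$. Keeping the terms with $k\le\lceil2\lambda\rceil$ causes an error of at most $ne^{-L}$. Proposition A.1 estimates this truncated sum without bias from $r-2$ modalities, with magnitude at most $Cne^LN^{1/8}$. The other two modalities reveal $\phi_i\phi_k$.

Choose $C_3$ so that the total bias is below half the required accuracy. For large $C_0$, Hoeffding's inequality shows that $N$ examples provide a fresh batch for every estimate, with total failure probability at most $\epsilon$. ■

**Proof of Corollary 5.1** Under $\hat P$, mutual information is monotone and submodular (Krause and Guestrin, 2005). Sample from $\hat P$ and average the entropy of its posterior. With polynomially many samples, all $O(nq)$ values used by the greedy algorithm are accurate to $\epsilon/(2q)$, except with probability $\epsilon$.

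Each greedy step then loses at most $\epsilon/q$ relative to an exact step. The recursion of Nemhauser et al. (1978) gives a $1-1/e$ fraction of the optimum for $\hat P$, less $\epsilon$. Transfer the bound to $P$ by applying Theorem 2.2 to $H(Y)$ and $H(Y\mid X_S)$. The function $\tau\log(eK/\tau)$ is increasing and concave on $[0,1]$, so Theorem 5.2 and Jensen's inequality finish the proof. ■
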